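\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cdf}{\mathcal{F}}
\newcommand{\reg}{R_{\mathrm{F}}}
\newcommand{\tz}{\tilde t}
\newcommand{\lmin}{\lambda_{\min}^{+}(\Sigma)}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}

\title{Group Meritocratic Fairness Revisited:\\
A Short Proof of a Corrected Regret Bound}
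\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Fair-Greedy policy of Grazzi, Akhavan, Falk, Cella and Pontil for linear contextual bandits, which selects the candidate whose estimated reward ranks highest within its own group. Their main theorem bounds the fair pseudo-regret by $\tilde O(K^3+\sqrt{dT})$ for $K$ groups, dimension $d$ and horizon $T$. Its constants depend on the smallest nonzero eigenvalue of the second moment matrix of the contexts. We show that this theorem is false as stated for every $K\ge3$, and that for large $K$ the regret can be proportional to $T$ at $T=2^{K-3}$, in dimension two and without noise. We give a short proof that the same inequality holds, for the same policy and with the same assumptions and numerical constants, once the eigenvalue is computed on \emph{selected} contexts. The new eigenvalue is positive on every instance, so the rate $\sqrt{dT}$ survives with a different instance-dependent factor. The additive term $K^3$ improves to $K^2$.
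\end{abstract}

\section{Introduction}

Suppose that an employer repeatedly hires one of $K$ applicants, each from a different group, and only observes how the hired applicant performs. When performance is not comparable across groups, the employer may wish to hire the applicant who stands highest within their own group. Grazzi et al.~\cite{grazzi} formalize this goal in linear contextual bandits and call it group meritocratic fairness. Their policy, Fair-Greedy, fits a linear model, converts predicted rewards into empirical within-group ranks, and selects the top rank.

Their main theorem \cite[Sec.~5]{grazzi} concerns the fair pseudo-regret $\reg(T)$ of this policy. With the symbols defined in Secs.~\ref{sec:problem} and~\ref{sec:policy}, and with $\delta\in(0,1)$, put
\[
\ell_t:=\log\frac{8+4t\max(L^2/\lambda,1)}{\delta},\qquad
b_t:=(\lambda^{1/2}+R+L)\sqrt{d\ell_t}+\lambda^{1/2}\norm{\mu^*}.
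\]
The theorem asserts that, with probability at least $1-\delta$, for every $T\ge1$,
\begin{equation}\label{eq:bound}
\reg(T)\le 96ML\,b_T\sqrt{\frac T\sigma}
+8\sqrt{\frac{T\log(8KT/\delta)}{3}}
+4\max\Big(\tau_1,\frac{54L^2}{\sigma}\log\frac{4d}{\delta}\Big)+3,
\end{equation}
for the values
\begin{equation}\label{eq:published}
\sigma=\lmin,\qquad \tau_1=32K^3\log^{3/2}(5eK/\delta).
\end{equation}
Here $\Sigma$ is the second moment matrix of the contexts, averaged over the groups.

Our aim is a simpler proof of this result. It cannot be proved exactly as stated, because \emph{\eqref{eq:bound} with the values \eqref{eq:published} is false}. The policy hires from every group, but it mostly hires the members it already rates highly, and these need not be representative of the group. We therefore replace $\lmin$ by a constant $\kappa>0$ which accounts for the selection. The corrected statement has a short proof.

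\textbf{Contributions and Organization.} Sec.~\ref{sec:related} discusses earlier work. Sec.~\ref{sec:problem} recalls the setting, defines $\kappa$ and bounds it from below with no further assumption. Sec.~\ref{sec:policy} recalls the policy and isolates the one property of its choice that we use: the selected candidate has nearly the highest rank under the fitted model. In Sec.~\ref{sec:regret} this property controls both the regret and the information gathered in each round, and yields \eqref{eq:bound} with $\sigma=\kappa$ and a smaller $\tau_1$ (Theorem~\ref{th:regret}). Sec.~\ref{sec:counter} refutes the original statement for each $K\ge3$ and shows that an exponential dependence on $K$ is unavoidable for this policy (Theorem~\ref{th:counter}). Sec.~\ref{sec:conclusions} lists what remains open.

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $z_+=\max(z,0)$, $\norm{\cdot}$ for the Euclidean norm and $\norm{x}_V^2=x^\top Vx$. The symbol $\preceq$ denotes the semidefinite order, $I$ an identity matrix, and $\lambda_{\min}^+$ the smallest nonzero eigenvalue.

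\section{Related Works}\label{sec:related}

Meritocratic fairness in bandits goes back to Joseph et al.~\cite{joseph}, and selection by within-group rank was studied by Kearns, Roth and Wu~\cite{kearns}. More recently, Xue et al.~\cite{xue} analyze a greedy policy under a different, Lipschitz, fairness constraint.

The closest work is \cite{grazzi}. From it we take the model, the policy, and the plan of splitting the regret into a regression error and a CDF error. We also use the same three general tools: the Dvoretzky--Kiefer--Wolfowitz--Massart (DKWM) inequality \cite{massart}, the ridge confidence bound \cite{abbasi}, and Tropp's method for matrix martingales \cite{tropp}. We are not aware of another proof of the theorem of \cite{grazzi}, or of an earlier correction.

It is well known that a greedy policy sees a biased sample of contexts. Bastani, Bayati and Khosravi~\cite{bastani} handle this by assuming that the contexts are diverse on every half-space through the origin. Kannan et al.~\cite{kannan} bound the second moment matrix of a context conditioned on its score exceeding a threshold. Our constant $\kappa$ is the analogue of these quantities for ranks. Oh, Iyengar and Zeevi~\cite{oh} compare selected and unselected contexts through a symmetry condition for two arms, and add a further condition for more arms. Remark~\ref{rem:kappa} uses the same symmetry idea. The way in which greedy policies fail, by never trying an option that they underestimate, is also classical; see \cite{kannan,slivkins}. Our counterexample shows that it persists for exponentially many rounds under the assumptions of \cite{grazzi}.

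\section{Relative Ranks in Linear Contextual Bandits}\label{sec:problem}

In round $t$ the agent sees one context $X_{t,a}\in\R^d$ for each group $a\in[K]$. It selects a group $a_t$ and observes $r_t=\scal{\mu^*}{x_t}+\eta_t$, where $x_t:=X_{t,a_t}$ and $\mu^*$ is unknown. We take $K\ge2$, since there is no regret when $K=1$. The hypotheses are those of \cite{grazzi}.

\begin{assumption}\label{assump}
The following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Given everything that precedes the observation of $r_t$, the noise $\eta_t$ is centered and $R$-subgaussian.
\item In each round, $(X_{t,a})_{a\in[K]}$ is a copy of $(X_a)_{a\in[K]}$ independent of the past, and $\norm{X_a}\le L$ almost surely.
\item The vectors $X_1,\dots,X_K$ are independent.
\item Each $X_a$ equals $B_aY_a+c_a$, where $Y_a$ has a density on $\R^{d_a}$, $c_a\in\R^d$, $B_a^\top B_a=I$ and $B_a^\top\mu^*\ne0$.
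\end{enumerate}
\end{assumption}

Let $\cdf_a$ be the CDF of $\scal{\mu^*}{X_a}$. As in \cite{grazzi}, $M<\infty$ is the supremum of the densities of these $K$ variables, so each $\cdf_a$ is $M$-Lipschitz. The rank of $x$ in group $a$ under a model $\mu$ is
\[
q_a^\mu(x):=\Pr\big(\scal{\mu}{X_a}\le\scal{\mu}{x}\big).
\]

\begin{definition}[Fair pseudo-regret \cite{grazzi}]
With $\psi_{t,a}:=q_a^{\mu^*}(X_{t,a})=\cdf_a(\scal{\mu^*}{X_{t,a}})$, let
\[
\reg(T):=\sum_{t=1}^T\Big(\max_{a\in[K]}\psi_{t,a}-\psi_{t,a_t}\Big).
\]
\end{definition}

Let $\Sigma:=K^{-1}\sum_a\E[X_aX_a^\top]$ and let $\V$ be its range. Since $\E\scal{v}{X_a}^2=0$ for $v\perp\V$, all contexts lie almost surely in $\mathcal X:=\{x\in\V:\norm x\le L\}$.

Let $\mathcal S:=\{\mu:B_a^\top\mu\neq0\text{ for all }a\}$. This set contains $\mu^*$ and its complement is Lebesgue null. For $\mu\in\mathcal S$ the variable $\scal\mu{X_a}$ has no atoms, because hyperplanes of $\R^{d_a}$ are null. Hence the ranks $q_a^\mu(X_a)$ are independent and uniform on $[0,1]$. A candidate of rank $u$ beats all the others with probability $u^{K-1}$, which motivates the next definition.

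\begin{definition}[Selected eigenvalue]
For $\mu\in\mathcal S$, the second moment matrix of the top-ranked context is
\[
\Sigma_\mu:=\sum_{a=1}^K\E\big[q_a^\mu(X_a)^{K-1}X_aX_a^\top\big].
\]
We set $\kappa:=\inf\{v^\top\Sigma_\mu v:\ \mu\in\mathcal S,\ v\in\V,\ \norm v=1\}$.
\end{definition}

Positivity of $\kappa$ is not an additional hypothesis. It follows from a standard rearrangement argument.

\begin{proposition}\label{pr:kappa}
Under Assumption~\ref{assump}, $\;L^2\big(\lmin/L^2\big)^K\le\kappa\le L^2$.
\end{proposition}
\begin{proof}
Fix $\mu\in\mathcal S$ and a unit vector $v\in\V$. Put $U_a=q_a^\mu(X_a)$, $W_a=\scal v{X_a}^2/L^2\in[0,1]$ and $w_a=\E W_a$. The upper bound follows from $\sum_a\E U_a^{K-1}=1$. For the lower bound, take expectations in the pointwise inequality
\[
\big(U_a^{K-1}-w_a^{K-1}\big)\big(W_a-\indic{U_a\le w_a}\big)\ge0
\]
to get $\E[U_a^{K-1}W_a]\ge w_a^K/K$. Summing over $a$ and using convexity gives
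$v^\top\Sigma_\mu v/L^2\ge(K^{-1}\sum_aw_a)^K=(v^\top\Sigma v/L^2)^K$.
\end{proof}

\section{The Fair-Greedy Policy}\label{sec:policy}

The policy of \cite{grazzi} has parameters $\lambda>0$ and $\rho\in(0,1]$. In rounds $1$ and $2$ it selects a group uniformly at random. In round $t\ge3$ it sets $\tz=\lfloor(t-1)/2\rfloor$ and proceeds as follows.
\begin{enumerate}
\item Fit a perturbed ridge estimate on the first $\tz$ rounds, using an independent $\gamma_{\tz}\sim\mathcal N(0,I)$:
\[
V_{\tz}=\lambda I+\sum_{i\le\tz}x_ix_i^\top,\qquad
\hat\mu_{\tz}=V_{\tz}^{-1}\sum_{i\le\tz}r_ix_i,\qquad
\mu_{\tz}=\hat\mu_{\tz}+\frac{\rho}{d\sqrt{\tz}}\,\gamma_{\tz}.
\]
\item Estimate the ranks on the remaining rounds:
\[
\hat q_{t,a}(x)=\frac1{t-1-\tz}\sum_{i=\tz+1}^{t-1}
\indic{\scal{\mu_{\tz}}{X_{i,a}}\le\scal{\mu_{\tz}}{x}}.
\]
\item Draw $a_t$ uniformly among the maximizers of $a\mapsto\hat q_{t,a}(X_{t,a})$.
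\end{enumerate}

Let $\G_t$ be the $\sigma$-field generated by everything in rounds $1,\dots,t-1$ and, for $t\ge3$, by $\gamma_{\tz}$. For $t\ge3$, define the ranks under the fitted model and their $\G_t$-measurable estimation error by
\[
U_{t,a}:=q_a^{\mu_{\tz}}(X_{t,a}),\qquad
D_t:=\max_{a\in[K]}\sup_x\big|\hat q_{t,a}(x)-q_a^{\mu_{\tz}}(x)\big|.
\]

\begin{lemma}[Fair-Greedy selects a nearly top rank]\label{lm:basic}
Let Assumption~\ref{assump} hold and $t\ge3$. Given $\G_t$, the variables $U_{t,1},\dots,U_{t,K}$ are independent and uniform on $[0,1]$. Moreover,
\begin{align}
U_{t,a_t}&\ge U_{t,a}-2D_t&&\text{for all }a\in[K],\label{eq:top}\\
\Pr(D_t>\epsilon)&\le2Ke^{-(t-1)\epsilon^2}&&\text{for all }\epsilon>0.\label{eq:dkw}
\end{align}
\end{lemma}
\begin{proof}
The Gaussian term puts $\mu_{\tz}$ in $\mathcal S$ almost surely, which gives the first claim. Inequality \eqref{eq:top} holds because $a_t$ maximizes quantities that are within $D_t$ of the $U_{t,a}$. Finally, $\hat q_{t,a}$ uses at least $(t-1)/2$ i.i.d.\ contexts that are independent of $\mu_{\tz}$. Apply the DKWM inequality (Lemma~\ref{lm:dkwm}) given $\mu_{\tz}$ and sum over $a$ to get \eqref{eq:dkw}.
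\end{proof}

\section{Regret Analysis}\label{sec:regret}

Assumption~\ref{assump} holds throughout this section. We use \eqref{eq:top} twice. The first use bounds the regret of a round in terms of the prediction error $\Delta_t:=\sup_{x\in\mathcal X}|\scal{\mu_{\tz}-\mu^*}{x}|$.

\begin{lemma}[Regret of one round]\label{lm:instant}
For $t\ge3$, $\;\max_a\psi_{t,a}-\psi_{t,a_t}\le4M\Delta_t+2D_t$.
\end{lemma}
\begin{proof}
For $x,y\in\mathcal X$, the numbers $\scal{\mu_{\tz}}{y-x}$ and $\scal{\mu^*}{y-x}$ differ by at most $2\Delta_t$. Drawing $y$ from the law of $X_a$ gives
\[
\cdf_a(\scal{\mu^*}x-2\Delta_t)\le q_a^{\mu_{\tz}}(x)\le\cdf_a(\scal{\mu^*}x+2\Delta_t).
\]
Thus $|U_{t,a}-\psi_{t,a}|\le2M\Delta_t$ for every $a$, and \eqref{eq:top} concludes the proof.
\end{proof}

The second use shows that the selected context is informative in every direction.

\begin{lemma}[Information of one round]\label{lm:info}
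For $t\ge3$ and every unit vector $v\in\V$,
\[
v^\top\E[x_tx_t^\top\mid\G_t]\,v\ge e^{-1}\big(\kappa-L^2(2KD_t)^K\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:top}, group $a$ is selected whenever $U_{t,a'}<U_{t,a}-2D_t$ for all $a'\ne a$. Since $(1-1/K)^{K-1}\ge e^{-1}$,
\[
\Pr(a_t=a\mid\G_t,X_{t,a})\ge(U_{t,a}-2D_t)_+^{K-1}
\ge e^{-1}U_{t,a}^{K-1}\indic{U_{t,a}\ge2KD_t}.
\]
Multiply by $\scal v{X_{t,a}}^2$, take the expectation given $\G_t$ and sum over $a$. Without the indicators, the right side would give $e^{-1}v^\top\Sigma_{\mu_{\tz}}v\ge e^{-1}\kappa$. The indicators remove at most $e^{-1}KL^2\int_0^{2KD_t}u^{K-1}\,\mathrm du=e^{-1}L^2(2KD_t)^K$.
\end{proof}

It remains to add up over the rounds. The numerical choices below serve only to reproduce the constants of \eqref{eq:bound}. Set
\[
\tau_1:=48K^2\log\frac{4eK}\delta,\qquad
\tau_2:=\frac{54L^2}\kappa\log\frac{4d}\delta,\qquad
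\tau:=4\max(\tau_1,\tau_2)+3.
\]
This $\tau_1$ is smaller than the one in \eqref{eq:published}, and $\tau>1000$.

\begin{lemma}\label{lm:design}
With probability at least $1-3\delta/4$, for all $t>\tau$ and all unit vectors $v\in\V$,
\[
\sum_{i\le\tz}\scal v{x_i}^2\ge\frac{\kappa t}{72}.
\]
\end{lemma}
\begin{proof}
Let $\epsilon:=\frac18\min(1/K,\sqrt{K\kappa}/L)$. Call round $i$ \emph{good} if $i\ge3$ and $D_i\le\epsilon$, and \emph{bad} otherwise. We have
\[
L^2(2K\epsilon)^K\le L^24^{2-K}(2K\epsilon)^2\le K^34^{-K}\kappa\le\kappa/2,
\]
so in a good round the bound of Lemma~\ref{lm:info} is at least $\kappa/(2e)$.

Let $t_0:=\epsilon^{-2}\log(4K/\delta)$. By \eqref{eq:dkw}, the expected number of bad rounds $i\ge t_0+2$ is at most $2K\int_{t_0}^\infty e^{-u\epsilon^2}\mathrm du=\delta\epsilon^{-2}/2$. By Markov's inequality, with probability at least $1-\delta/2$ the total number of bad rounds is at most
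\[
2+t_0+\epsilon^{-2}
=2+64\max\Big(K^2,\frac{L^2}{K\kappa}\Big)\log\frac{4eK}\delta
\le2+\frac43\max(\tau_1,\tau_2)=1+\frac\tau3.
\]
Here we used $\frac{64}K\log\frac{4eK}\delta\le32\log\frac{8e}\delta\le72\log\frac4\delta$. For $t>\tau$, the first $\tz\ge t/2-1$ rounds then include at least $t/6-2\ge0.16\,t$ good ones.

Apply the matrix Chernoff bound (Lemma~\ref{lm:matrix}) to $x_ix_i^\top/L^2$ with $\alpha=\delta/4$. On the intersection of the two events, for all $t>\tau$ and all unit $v\in\V$,
\[
\sum_{i\le\tz}\scal v{x_i}^2
\ge(1-e^{-1})\,0.16\,t\,\frac{\kappa}{2e}-L^2\log\frac{4d}\delta
\ge\frac{\kappa t}{54}-\frac{\kappa t}{216}=\frac{\kappa t}{72}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:regret}
Under Assumption~\ref{assump}, with probability at least $1-\delta$, Fair-Greedy satisfies, simultaneously for all $T\ge1$,
\[
\reg(T)\le96ML\,b_T\sqrt{\frac T\kappa}+8\sqrt{\frac{T\log(8KT/\delta)}3}+\tau.
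\]
That is, \eqref{eq:bound} holds with $\sigma=\kappa$ and $\tau_1=48K^2\log(4eK/\delta)$. In particular, it holds with $\sigma=L^2(\lmin/L^2)^K$.
\end{theorem}
\begin{proof}
Consider, for all $t>\tau$, the three bounds
\[
\norm{\hat\mu_{\tz}-\mu^*}_{V_{\tz}}\le R\sqrt{2d\ell_t}+\lambda^{1/2}\norm{\mu^*},\qquad
\norm{\gamma_{\tz}}\le2d\sqrt{\ell_t},\qquad
D_t\le\sqrt{\frac{4\log(8Kt/\delta)}{3(t-1)}}.
\]
The first fails for some $t$ with probability at most $\delta/8$, by Lemma~\ref{lm:ridge} and $\det V_{\tz}\le(\lambda+tL^2/2)^d$. At a given $t$, the second fails with probability at most $2de^{-2d\ell_t}\le2e^{-2\ell_t}\le\delta t^{-2}/8$, by the Gaussian tail bound for each coordinate. At a given $t$, the third fails with probability at most $2K(8Kt/\delta)^{-4/3}\le\delta t^{-4/3}/8$, by \eqref{eq:dkw}. Since $\sum_{t>1000}t^{-4/3}\le3/10$, the last two together cost less than $\delta/8$. Hence, with probability at least $1-\delta$, all three bounds and the conclusion of Lemma~\ref{lm:design} hold.

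On this event fix $t>\tau$, and let $w$ be the orthogonal projection of $\hat\mu_{\tz}-\mu^*$ onto $\V$. As the $x_i$ lie in $\V$,
\[
\frac{\kappa t}{72}\norm w^2\le\sum_{i\le\tz}\scal w{x_i}^2\le\norm{\hat\mu_{\tz}-\mu^*}_{V_{\tz}}^2.
\]
Using also $\rho\le1$, $\tz\ge t/4$ and $\kappa\le L^2$, we obtain
\[
\Delta_t\le L\norm w+\frac{L\norm{\gamma_{\tz}}}{d\sqrt{\tz}}
\le\frac{12L\big(R\sqrt{d\ell_t}+\lambda^{1/2}\norm{\mu^*}\big)}{\sqrt{\kappa t}}+4L\sqrt{\frac{\ell_t}t}
\le\frac{12L\,b_t}{\sqrt{\kappa t}}.
\]
By Lemma~\ref{lm:instant}, a round $t$ with $\tau<t\le T$ therefore has regret at most
\[
\frac{48ML\,b_T}{\sqrt{\kappa t}}+4\sqrt{\frac{\log(8KT/\delta)}{3(t-1)}},
\]
and a round $t\le\tau$ has regret at most $1$. Summing with $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ proves the bound. The last claim follows from Proposition~\ref{pr:kappa}.
\end{proof}

\begin{remark}[Comparison with the original argument]
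Lemma~\ref{lm:instant} replaces the change of variables for CDFs and the seven-term decomposition of \cite{grazzi}. Their separate proposition bounding the probability of selecting each group, which produces the $K^3$ term, is no longer needed: its first step, the comparison of one rank with all the others, is made in Lemma~\ref{lm:info} with the context held fixed. The projection $w$ replaces their computations with $V_{\tz}^{-1}$ on the range of $\Sigma$.
\end{remark}

\begin{remark}[When $\kappa$ is large]\label{rem:kappa}
If $K=2$ and each $X_a$ has the law of $-X_a$, then $q_a^\mu(-x)=1-q_a^\mu(x)$, so $\Sigma_\mu=\Sigma$. In this case Theorem~\ref{th:regret} gives the original statement exactly.

For general $K$, suppose that $\Pr\big(\scal v{X_a}^2<h^2\,\E\scal v{X_a}^2\big)\le Ch$ for all $v$, $a$ and $h>0$. Take $h=1/(2CK)$. With probability at least $1/(2K)$ we have both $q_a^\mu(X_a)\ge1-1/K$ and $\scal v{X_a}^2\ge h^2\,\E\scal v{X_a}^2$. Hence $\kappa\ge\lmin/(8eC^2K^2)$. Log-concave contexts satisfy this condition with a universal $C$ \cite[Thm.~8]{carbery}. This covers the uniform contexts simulated in \cite[Sec.~6]{grazzi}.
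\end{remark}

\section{Counterexample with a Rare Type of Candidate}\label{sec:counter}

The original proof fails in the first lemma of \cite[Appendix~C.3]{grazzi}. There, the expectation of $X_{t,a}X_{t,a}^\top$ given the history and the event $\{a_t=a\}$ is replaced by $\E[X_aX_a^\top]$. This is not valid, since that event depends on $X_{t,a}$. The next result shows that the conclusion fails as well.

\begin{theorem}\label{th:counter}
Let $\lambda>0$, $\rho\in(0,1]$, $p\in(0,1/64]$ and $s\ge\max(32,\sqrt\lambda)$. Let $K$ and $T$ be positive integers with $40/p\le T\le(32p)^{-K}/8$. There is an instance satisfying Assumption~\ref{assump}, with
\[
d=2,\quad\eta_t=0,\quad L=3s,\quad\norm{\mu^*}=\sqrt{10}\,s,\quad M\le s^{-2},\quad\lmin\ge ps^2,
\]
on which Fair-Greedy has $\reg(T)\ge pT/2$ with probability greater than $1/2$.
\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:counter})]
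In every group, a fraction $1-p$ of the contexts lies near the first axis. The remaining contexts lie near the second axis and have higher rewards. As long as the policy has selected only the common type, its estimate ranks the rare type last. It then selects the rare type with probability at most $(32p)^K$ per round, plus a term whose sum over all rounds is small. Meanwhile it loses about $p$ per round.
\end{proof}

\begin{corollary}\label{cor:false}
Fix $\lambda>0$, $\rho\in(0,1]$ and $\delta=1/4$.
\begin{enumerate}[label={\rm(\roman*)}]
\item For every $K\ge3$ there are an instance and a horizon for which \eqref{eq:bound}, with the values \eqref{eq:published}, fails with probability greater than $1/2$.
\item For every $K\ge15$ there is an instance on which $\reg(T)\ge T/128$ at $T=2^{K-3}$ with probability greater than $1/2$, while $d$, $R$, $L$, $M$, $\norm{\mu^*}$ and $1/\lmin$ are bounded independently of $K$. Hence no bound $\tilde O(K^3+\sqrt{dT})$ holds with a constant controlled by these quantities.
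\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $T=\lfloor(32p)^{-K}/8\rfloor$ and let $p\to0$. Then $pT/2$ has order $p^{1-K}$. The terms of \eqref{eq:bound} after the first are $O(p^{-K/2}\sqrt{\log(1/p)}+1/p)$ uniformly in $s$, which is $o(p^{1-K})$ because $K\ge3$. Fix $p$ so small that they total less than $pT/4$ and $T\ge40/p$. The first term is at most $288\,b_T\sqrt{T/p}/s^2$. It tends to $0$ as $s\to\infty$, since $b_T=O(s\sqrt{\log s})$. For (ii), take $p=1/64$ and $s=\max(32,\sqrt\lambda)$.
\end{proof}

For a numerical example, take $\lambda=1$, $R=0$, $s=32$, $p=1/64$, $K=50$ and $T=2^{47}$. The original bound with $\delta=1/4$ is below $3\cdot10^{10}$, whereas the regret exceeds $10^{12}$ with probability greater than $1/2$.

\section{Conclusions and Future Work}\label{sec:conclusions}

Under the assumptions of \cite{grazzi}, Fair-Greedy has fair pseudo-regret $\tilde O(\sqrt{dT})$ on every fixed instance. This follows from one inequality on the selected rank and standard concentration bounds. The constant, however, must account for the selection, and in the worst case it is exponential in the number of groups.

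We leave two questions open. The first is whether the original inequality holds for $K=2$ without the symmetry of Remark~\ref{rem:kappa}; in that case our explicit bound has $\sigma=\lmin^2/L^2$. The second is whether a policy that explores deliberately can attain the original inequality for all $K$ while keeping demographic parity.

\appendix
\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{app:aux} states the three general concentration results used above. Appendix~\ref{app:counter} proves Theorem~\ref{th:counter}.

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[DKWM inequality \cite{massart}]\label{lm:dkwm}
If $\hat F$ is the empirical CDF of $m$ i.i.d.\ real variables with CDF $F$, then $\Pr(\sup_z|\hat F(z)-F(z)|>\epsilon)\le2e^{-2m\epsilon^2}$ for all $\epsilon>0$.
\end{lemma}

\begin{lemma}[{Ridge confidence bound \cite[Thm.~2]{abbasi}}]\label{lm:ridge}
Let $r_i=\scal{\mu^*}{x_i}+\eta_i$, where, for some filtration, $(x_i)$ is predictable and $(\eta_i)$ is adapted and conditionally $R$-subgaussian. Define $V_n$ and $\hat\mu_n$ as in Sec.~\ref{sec:policy}. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $n$,
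\[
\norm{\hat\mu_n-\mu^*}_{V_n}\le R\sqrt{\log(\det V_n/\lambda^d)+2\log(1/\alpha)}+\lambda^{1/2}\norm{\mu^*}.
\]
\end{lemma}

The third result is a time-uniform form of the matrix Chernoff bound. The argument is that of \cite[Sec.~2]{tropp}.

\begin{lemma}[Matrix Chernoff bound]\label{lm:matrix}
Let $(\G_i)$ be a filtration, and let $Z_i$ be $\G_{i+1}$-measurable symmetric $d\times d$ matrices with $0\preceq Z_i\preceq I$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$, for all $n$,
\[
\sum_{i\le n}Z_i\succeq(1-e^{-1})\sum_{i\le n}\E[Z_i\mid\G_i]-\log(d/\alpha)\,I.
\]
\end{lemma}
\begin{proof}
Let $c=1-e^{-1}$. From $e^{-z}\le1-cz$ on $[0,1]$ and $\log z\le z-1$ we get $\log\E[e^{-Z_i}\mid\G_i]\preceq-c\,\E[Z_i\mid\G_i]$. For a fixed symmetric $H$ and a bounded random symmetric $Z$, Lieb's theorem gives $\E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\log\E e^Z}$ \cite[Cor.~1.5]{tropp}. As the trace exponential is monotone, $\operatorname{tr}\exp\sum_{i\le n}(c\,\E[Z_i\mid\G_i]-Z_i)$ is a positive supermartingale starting at $d$. By Ville's inequality it stays below $d/\alpha$ with probability at least $1-\alpha$. In that case every eigenvalue of the exponent stays below $\log(d/\alpha)$.
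\end{proof}

\section{Proof of Theorem~\ref{th:counter}}\label{app:counter}

\textbf{The instance.} Let $\theta:=\lambda/(48s^2T)$, so that $\theta\le p$. Set
\[
\mu^*=(s,3s),\qquad Q_0=[s,2s]\times[0,\theta s],\qquad Q_1=[0,\theta s]\times[s,2s].
\]
All contexts are i.i.d. Each is uniform on $Q_0$ with probability $1-p$ and uniform on $Q_1$ with probability $p$. There is no noise. Assumption~\ref{assump} holds with $B_a=I$, $c_a=0$, $L=3s$ and any $R\ge0$.

Given the rectangle and the coordinate along its short side, the reward is uniform on an interval of length at least $s^2$. Thus $M\le s^{-2}$. The diagonal entries of $\Sigma$ are at least $7ps^2/3$ and its off-diagonal entries equal $3\theta s^2/4$, so its eigenvalues are at least $ps^2$. Rewards are below $3s^2$ on $Q_0$ and at least $3s^2$ on $Q_1$.

Call $\mu$ \emph{misleading} if $\scal\mu x>\scal\mu y$ for all $x\in Q_0$ and $y\in Q_1$.

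\textbf{Step 1: data from $Q_0$ give a misleading estimate.} Suppose that $x_i=(y_i,z_i)\in Q_0$ for all $i\le n$, where $1\le n\le T$, and write $\hat\mu_n=(m_1,m_2)$. Comparing the ridge objective at $\hat\mu_n$ and at $0$ gives $\sum_i(r_i-\scal{\hat\mu_n}{x_i})^2\le\sum_ir_i^2\le9s^4n$. The second normal equation and the Cauchy--Schwarz inequality then give
\[
|m_2|=\frac1\lambda\Big|\sum_iz_i\big(r_i-\scal{\hat\mu_n}{x_i}\big)\Big|
\le\frac{3\theta s^3n}\lambda\le\frac s{16}.
\]
The first normal equation reads
\[
\Big(\lambda+\sum_iy_i^2\Big)m_1=s\sum_iy_i^2+(3s-m_2)\sum_iy_iz_i\ge s\sum_iy_i^2.
\]
Since $\sum_iy_i^2\ge s^2\ge\lambda$, we get $m_1\ge s/2$. Every $\mu$ within distance $s/16$ of $\hat\mu_n$ is therefore misleading, because for $x\in Q_0$ and $y\in Q_1$,
\[
\scal\mu{x-y}\ge\frac{7s}{16}(1-\theta)s-\frac s8\cdot2s>0.
\]
Let $\Gamma$ be the event that $\norm{\mu_{\tz}-\hat\mu_{\tz}}\le s/16$ in all rounds $t\ge3$. A violation requires $\norm{\gamma_{\tz}}>4\sqrt{\tz}$, which has probability $e^{-8\tz}$ in dimension two. Each value of $\tz$ occurs in two rounds, so $\Pr(\Gamma^c)\le2\sum_{n\ge1}e^{-8n}<10^{-3}$.

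\textbf{Step 2: a misleading estimate rarely selects $Q_1$.} Fix $t\ge3$, let $n=t-\tz$, and condition on a misleading value of $\mu_{\tz}$. The contexts of rounds $\tz+1,\dots,t$ are still i.i.d., and their scores under $\mu_{\tz}$ are almost surely distinct. Let $C_a$ be the number of the $n$ contexts of group $a$ that lie in $Q_1$. Let $N_a\in[n]$ be the position of $X_{t,a}$ when these $n$ contexts are sorted by increasing score.

By exchangeability, the $2K$ variables $N_a,C_a$ are independent, with $N_a$ uniform and $C_a\sim\mathrm{Bin}(n,p)$. Since $\hat q_{t,a}(X_{t,a})=(N_a-1)/(n-1)$, the choice $a_t$ depends only on $(N_a)_a$ and on the tie-breaking. Hence $C:=C_{a_t}$ is $\mathrm{Bin}(n,p)$ and is independent of $N_{a_t}=\max_aN_a$. The points of $Q_1$ occupy the lowest positions, so $x_t\in Q_1$ exactly when $\max_aN_a\le C$. Therefore
\begin{align*}
\Pr(x_t\in Q_1\mid\mu_{\tz})=\E\big[(C/n)^K\big]
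&\le(32p)^K+\E\big[(C/n)\,2^{C-32pn}\big]\\
&=(32p)^K+2p(1+p)^{n-1}2^{-32pn}
\le(32p)^K+2pe^{-21pn}.
\end{align*}
The first inequality separates the cases $C\le32pn$ and $C>32pn$. The last uses $32\log2-1>21$.

\textbf{Step 3: $Q_1$ is never selected, with probability greater than $5/8$.} Suppose that $\Gamma$ holds and that $t\le T$ is the first round with $x_t\in Q_1$. By Step~1, either $t\le2$ or $\mu_{\tz}$ is misleading. Each of the first two rounds selects $Q_1$ with probability $p$, and each value of $n=t-\tz$ occurs in at most two rounds. By Step~2,
\begin{align*}
\Pr(x_t\in Q_1\text{ for some }t\le T)
&\le10^{-3}+2p+T(32p)^K+4p\sum_{n\ge1}e^{-21pn}\\
&\le10^{-3}+\frac1{32}+\frac18+\frac4{21}<\frac38.
\end{align*}

\textbf{Step 4: the regret.} The true ranks $\psi_{t,a}$ are i.i.d.\ uniform on $[0,1]$, and $X_{t,a}\in Q_0$ implies $\psi_{t,a}\le1-p$. If $x_t\in Q_0$, the regret of round $t$ is thus at least
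\[
\xi_t:=\max_a\psi_{t,a}-\max_a\big(\psi_{t,a}\indic{\psi_{t,a}\le1-p}\big)\in[0,1].
\]
The $\xi_t$ are i.i.d.\ and do not depend on the policy. The second maximum has CDF $(u+p)^K$ on $[0,1-p]$, so
\[
\E\xi_t=\frac K{K+1}-\int_0^{1-p}\big(1-(u+p)^K\big)\,\mathrm du
=p-\frac{p^{K+1}}{K+1}\in[0.99p,\,p].
\]
As $\operatorname{Var}\xi_t\le\E\xi_t\le p$ and $pT\ge40$, Chebyshev's inequality gives
\[
\Pr\Big(\sum_{t\le T}\xi_t<\frac{pT}2\Big)\le\frac{pT}{(0.49\,pT)^2}<\frac18.
\]
Together with Step~3, this shows that $\reg(T)\ge pT/2$ with probability greater than $1/2$. \qed

\end{document}
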